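# The Optimal Size of Group-invariant Coresets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group-invariant coresets summarize data in the quotient by a symmetry group. We determine their optimal dimension-independent size, up to logarithmic factors in that size, for every finite group $G$, every number of centers $k$ and every sufficiently small error $\varepsilon$. For $k$-median ($z=1$) and $k$-means ($z=2$), the worst case over orthogonal actions of $G$ is

$$\widetilde\Theta\!\left(\frac{k}{\varepsilon^{2}}\,\min\left\{k,\ (k|G|)^{\frac z{z+2}},\ \varepsilon^{-z}\right\}\log(2|G|)\right).$$

Passing to the quotient therefore makes worst-case coresets larger, by an amount that depends only on the order of the group. The increase is polynomial in $|G|$ for small groups and logarithmic for large ones. The lower bound uses alignment by $G$ to verify a probabilistically checkable proof. We also obtain the label complexity of invariant prototype classifiers, and show that no infinite compact group admits dimension-independent coresets.

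## I. Introduction

A coreset replaces a large pool by a small weighted subset on which an objective is approximately preserved. In active learning, such subsets decide which samples receive labels [1]. Ayres, Bermudez, de Almeida and Borsoi [2] proposed selecting them among the orbits of a symmetry group, using $k$-center or $k$-means criteria in a quotient metric. They bound the resulting risk in terms of a covering radius, but do not determine how many orbits a summary needs. The same question arises for means and clustering in orbit spaces [3].

Without symmetry, the answer for $k$-median and $k$-means is now known, and it does not depend on the dimension [4]–[8]. It is natural to expect that symmetry can only help, since a quotient merges points and shortens distances. However, a center in the quotient chooses a separate alignment with each sample, and a coreset must account for all these choices.

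We determine the cost of this freedom. The main difficulty is the lower bound. The $|G|$ aligned copies of a center cannot be placed independently, and the argument must work for every group, including cyclic groups of prime order and nonabelian simple groups. We encode a set in the center and an index in the sample. The best alignment then supplies a proof that the index belongs to the set, and an inner product checks that proof.

We obtain three results.

- Matching upper and lower bounds on coreset size for every finite group, with no relation assumed between $k$, $\varepsilon$ and $|G|$ (Theorem 1).
- The label complexity $\widetilde\Theta(k\gamma^{-2}\log(2|G|))$ of learning $k$ invariant prototypes with margin $\gamma$, even with adaptive queries (Corollary 1).
- Consequences for common symmetries. Continuous rotations admit no dimension-independent bound (Corollary 2). Weighted graphs on $N$ vertices, up to relabeling, need coresets of size $\widetilde\Theta(N)$ (Proposition 4).

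Section II gives the definitions, earlier work and cited tools. Section III states the theorem and develops the main construction. Section IV derives the consequences, and Section V concludes. Appendices A and B prove the upper and lower bounds.

## II. Background on coresets and orbit spaces

Logarithms have base two, and $[n]=\{1,\dots,n\}$. The letters $C$ and $c_0$ denote large and small positive absolute constants, which may change between occurrences. A tilde hides powers of the logarithm of the displayed quantity.

### A. Coresets in the quotient space

Let a compact group $G$ act continuously and orthogonally on a finite-dimensional Euclidean space $\mathcal X$. For points $x,x'$ and a finite set $Q$ of centers, put

$$d(x,x')=\min_{g\in G}\|x-gx'\|,\qquad d(x,Q)=\min_{c\in Q}d(x,c).$$

Fix $z\in\{1,2\}$. For a finite pool $P$ with nonnegative weights $w$, write $\operatorname{cost}_w(Q)=\sum_{p\in P}w_p\,d(p,Q)^z$.

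**Definition 1.** Nonnegative weights $w'$ on $P$ form an *$\varepsilon$-coreset* of $(P,w)$ if

$$|\operatorname{cost}_{w'}(Q)-\operatorname{cost}_w(Q)|\le\varepsilon\operatorname{cost}_w(Q)$$

for every $Q\subset\mathcal X$ with $1\le|Q|\le k$. Its size is the number of nonzero weights. We denote by $s_G(k,\varepsilon)$ the supremum of the minimum size, over all actions of $G$ and all weighted pools.

Our lower bounds use pools with unit weights.

### B. Earlier bounds

For the trivial group, the optimal size is $\widetilde\Theta(k\varepsilon^{-2}\min\{k^{z/(z+2)},\varepsilon^{-z}\})$. The upper bounds are from [4]–[6]. Huang, Li and Wu [6] proved the lower bound when $k$ is at least of order $\varepsilon^{-z-2}$. The remaining range was settled in [7], [8].

Two bounds for orbit spaces follow from existing results. Treating $GQ$ as $k|G|$ Euclidean centers gives a bound at least linear in $|G|$. Coresets for doubling metrics [9] give a bound linear in $\dim\mathcal X$. The constructions for clustering finite sets [10] and for Wasserstein barycenters [11] also depend on the dimension. We know of no earlier lower bound that grows with the order of an arbitrary group.

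A logarithmic cost for taking a maximum is familiar from multi-instance learning [12] and max pooling [13]. There, the sets over which the maximum is taken need not be orbits of a prescribed group.

### C. Cited tools

**Fact 1 (dual Sudakov inequality [14]).** Given unit vectors $u_1,\dots,u_m$ and $0<\alpha\le1$, the unit ball can be partitioned into at most $(2m)^{C/\alpha^2}$ cells such that $|\langle\theta-\theta',u_i\rangle|\le\alpha$ for all $i$ whenever $\theta,\theta'$ share a cell.

**Fact 2 (abelian sections [15, Proposition 5.1]).** Every finite group $G$ of order at least three has a subgroup with an abelian quotient $\mathcal A$ satisfying

$$\log|\mathcal A|\ge c_0\log|G|/(\log\log|G|)^2.$$

This observation goes back to Pyber.

**Fact 3 (short proofs of proximity [16], [17]).** There is an absolute constant $\kappa\in(0,1)$ with the following property. For every $n$, there are an encoding $E$ of subsets of $[n]$ by binary strings of a common length, and a 3-CNF formula $\Phi(y,y',\pi)$ with at most $n\log^C(4n)$ variables and clauses, such that:

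- If $i\in S$, some $\pi$ satisfies $\Phi(E(S),E(\{i\}),\pi)$.
- If $i\notin S$ and $(y,y')$ is within relative Hamming distance $\kappa$ of $(E(S),E(\{i\}))$, every $\pi$ violates at least a $\kappa$ fraction of the clauses.

To obtain this form, let $E$ be a systematic code of constant relative distance with linear-size encoding circuits [18]. A circuit of size $O(n)$ checks that $y,y'$ are codewords encoding intersecting sets. When $i\notin S$, the pair $(E(S),E(\{i\}))$ is at constant relative distance from every accepted input.

Dinur's short assignment tester turns this circuit into $n\log^C(4n)$ constraints of constant size. They are satisfiable on accepted inputs. On other inputs, the violated fraction is at least proportional to the relative distance from the accepted inputs. Writing each constraint in 3-CNF loses only constant factors.

## III. Main result: the cost of symmetry

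### A. Optimal coreset size

For a finite group $G$, set

$$L=\log(2|G|),\qquad \tau=\min\left\{k,\ (k|G|)^{\frac z{z+2}},\ \varepsilon^{-z}\right\},\qquad \Lambda=\frac{k\tau L}{\varepsilon^2}.$$

**Theorem 1.** There are absolute constants $\varepsilon_0,C>0$ such that, for every finite group $G$, every $k\ge1$, every $z\in\{1,2\}$ and every $0<\varepsilon\le\varepsilon_0$,

$$\frac{\Lambda}{\log^C\Lambda}\le s_G(k,\varepsilon)\le\Lambda\log^C\Lambda.$$

The proof is in Appendices A and B.

The group enters the bound in two ways. The translates of one cluster can play the role of separate clusters without using additional centers, which produces $k|G|$ inside the minimum. Each alignment can also carry almost $\log|G|$ bits, which produces the factor $L$. When $\varepsilon\le k^{-1/z}$, the sizes are as follows, up to the logarithmic factors in the theorem.

| Objective | Trivial group | Small groups | Large groups | Transition |
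|---|---|---|---|---|
| $k$-means | $k^{3/2}\varepsilon^{-2}$ | $k^{3/2}\lvert G\rvert^{1/2}\varepsilon^{-2}$ | $k^2L\varepsilon^{-2}$ | $\lvert G\rvert=k$ |
| $k$-median | $k^{4/3}\varepsilon^{-2}$ | $k^{4/3}\lvert G\rvert^{1/3}\varepsilon^{-2}$ | $k^2L\varepsilon^{-2}$ | $\lvert G\rvert=k^2$ |

**Remark 1.** Every representation embeds isometrically in a multiple of the regular representation. The lower bound therefore holds for multichannel signals on $G$, compared up to translation.

### B. Storing sets in a representation

The next definition isolates what the lower bound needs from the group. There are $m$ addresses, and each can store a subset of $[n]$.

**Definition 2.** An *$(m,n)$-memory* for $G$ is an orthogonal representation $W$ with vectors $u,v$ and unit vectors $A_{a,S},B_{a,i}$, indexed by $a\in[m]$, $S\subseteq[n]$ and $i\in[n]$. We require that $\|u\|,\|v\|\le C$, and that $A_{a,S}\perp A_{a',S'}$ whenever $a\ne a'$. The functions

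$$\varphi_{a,S}(g)=\langle u,gA_{a,S}\rangle,\qquad \psi_{a,i}(g)=\langle B_{a,i},gv\rangle$$

must satisfy $0\le\varphi_{a,S}\le1$, $\psi_{a,i}\le1$, and:

- **M1:** There are disjoint sets $G_a\subseteq G$ such that all $\varphi_{a,S}$ and $\psi_{a,i}$ vanish outside $G_a$.
- **M2:** If $i\in S$, some $g$ has $\varphi_{a,S}(g)=\psi_{a,i}(g)=1$.
- **M3:** If $i\notin S$, no $g$ makes both $\varphi_{a,S}(g)$ and $\psi_{a,i}(g)$ positive.

The norm bound must be independent of $m$, $n$ and $G$. To achieve this, we first extract independent bits from an abelian group.

**Proposition 1.** Let $\mathcal A$ be a finite abelian group with $\log|\mathcal A|\ge2N\log(32N)$. For each $t\in[N]$, there is an orthogonal representation with orthonormal vectors $e_t^0,e_t^1$ and a vector $u_t$, with $\|u_t\|^2\le1+1/N$, such that the functions $\rho_t^b(g)=\langle u_t,ge_t^b\rangle$ satisfy:

1. $0\le\rho_t^b\le1$ and $\rho_t^0\rho_t^1\equiv0$.
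2. For every $y\in\{0,1\}^N$, some $g$ has $\rho_t^{y_t}(g)=1$ for all $t$.

*Proof.* Put $R=32N$ and write $\mathcal A$ as a product of nontrivial cyclic groups. It suffices to obtain

$$M=\max\{1,\lfloor\log q/\log R\rfloor\}\ge\frac{\log q}{2\log R}$$

bits from each factor of order $q$.

If $q<R$, use the regular representation. Take $u=e^0$ to be one standard basis vector and $e^1$ another.

If $q\ge R$, identify the factor with $q^{-1}\mathbb Z/\mathbb Z$. For $t=0,\dots,M-1$, let $g$ act on $L^2(\mathbb R/\mathbb Z)$ by translation by $R^tg$. Put $\delta=2/R$. Let $e_t^b$ be $\sqrt8$ times the indicator of the arc of length $1/8$ centered at $b/2$. Let $u_t$ be $\sqrt8$ times the indicator of the arc of length $1/8+2\delta$ centered at zero. Their orbits span a finite-dimensional space, and $\|u_t\|^2=1+1/N$.

The value $\rho_t^b(g)$ lies in $[0,1]$. It equals one when $R^tg$ is within $\delta$ of $b/2$, and vanishes when that distance exceeds $1/8+\delta<1/4$. This proves the first property.

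Given $y$, set $\theta=\frac12\sum_ty_tR^{-t}$. Since $R$ is even, $R^t\theta$ is within $1/R$ of $y_t/2$ modulo one. Choose $g$ within $1/q\le R^{-M}$ of $\theta$. Then $R^tg$ is within $\delta$ of $y_t/2$ for every $t<M$. ∎

**Proposition 2.** For every finite group $G$ and every $1\le m\le|G|$, there is an $(m,n)$-memory with $n\ge L/\log^C(4mL)$.

*Proof.* **One bit per address:** Choose distinct $g_1,\dots,g_m\in G$. In two copies of the regular representation, with standard basis $(\delta_g)$, take

$$u=v=(\delta_1,0),\quad A_{a,\{1\}}=g_a^{-1}u,\quad A_{a,\varnothing}=(0,\delta_{g_a}),\quad B_{a,1}=g_au.$$

This is an $(m,1)$-memory with $G_a=\{g_a\}$. It proves the claim when $L\le C\log^2(2m)$.

**Many bits per address:** Otherwise, take $\mathcal A$ from Fact 2. Proposition 1 gives $N\ge c_0L/\log^3(2L)$ bits. Reserve $\lceil\log m\rceil\le N/2$ of them for the address. Use the others for the variables of $\Phi$ in Fact 3, with $n\ge L/\log^C(4L)$. We first build a memory for $\mathcal A$.

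For a partial assignment $\sigma\in\{0,1\}^T$, where $T\subseteq[N]$, tensor products give

$$\rho_\sigma(g):=\prod_{t\in T}\rho_t^{\sigma_t}(g)=\langle u_T,ge_\sigma\rangle. \tag{1}$$

Here $\|u_T\|\le(1+1/N)^{N/2}<2$, and the $e_\sigma$ are orthonormal for fixed $T$.

For each clause, sum $\rho_\sigma(g)$ over its at most seven satisfying assignments. Let $\operatorname{acc}(g)$ be the average of these sums over all clauses, and define

$$\chi=\frac{\operatorname{acc}-(1-\kappa)}{\kappa},\qquad
\varphi_{a,S}=\rho_{\{\text{address}=a,\ y=E(S)\}},\qquad
\psi_{a,i}=\chi\,\rho_{\{\text{address}=a,\ y'=E(\{i\})\}}.$$

Associate a binary string with $g$ by setting bit $t$ to one exactly when $\rho_t^1(g)>0$. If $\rho_\sigma(g)>0$, this string extends $\sigma$. Hence M1 holds, and $\operatorname{acc}(g)$ is at most the fraction of clauses satisfied by the string. In particular, $\psi_{a,i}\le1$.

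If $i\in S$, apply Proposition 1 to the address $a$ and a satisfying assignment $(E(S),E(\{i\}),\pi)$. This gives M2.

Suppose $i\notin S$ and both $\varphi_{a,S}(g)$ and $\psi_{a,i}(g)$ are positive. The associated string then has $y=E(S)$ and $y'=E(\{i\})$. Fact 3 gives $\chi(g)\le0$, a contradiction. This proves M3.

**Norm bounds:** Equation (1) gives the required form of $\varphi_{a,S}$, including orthogonality between addresses.

A sum $\sum_s\langle x_s,gx'_s\rangle$ can be written as $\langle x,gx'\rangle$ in a direct sum, with $\|x\|=1$ and $\|x'\|\le\sum_s\|x_s\|\|x'_s\|$. Thus $\chi(g)=\langle x,gx'\rangle$ with $\|x\|=1$ and $\|x'\|\le15/\kappa$.

Since $\mathcal A$ is abelian, composing a representation with inversion gives another representation. In it, (1) reads $\rho_\sigma(g)=\langle e_\sigma,gu_T\rangle$. Consequently,

$$\psi_{a,i}(g)=\langle e_\sigma\otimes x,\ g(u_T\otimes x')\rangle.$$

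The first vector is a unit vector. The vector $u_T\otimes x'$ is independent of $a,i$ and has norm at most $30/\kappa$. Let $W$ be the direct sum of the representations used for $\varphi$ and $\psi$.

**Transfer to $G$:** Regard $W$ as a representation of the subgroup having quotient $\mathcal A$, and induce it to $G$. Elements outside that subgroup send $W$ to an orthogonal copy. All the functions above therefore extend by zero, and every required property is preserved. ∎

### C. Pools on which centers realize every subset

Fix an $(m,n)$-memory and positive integers $J,r,K$. We will use $J$ batches, each with $r$ clusters, and $K$ centers that test one batch. Put

$$\lambda=(rm)^{-1/2},\qquad \Omega=[r]\times[K]\times[m]\times[n].$$

Let the vectors $f_{\beta,l}$, for $(\beta,l)\in[J]\times[r]$, and $f_j$, for $j\in[K]$, be jointly orthonormal and fixed by $G$. For $\omega=(l,j,a,i)\in\Omega$ and $X\subseteq\Omega$, define

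$$x_{\beta,\omega}=f_{\beta,l}\otimes u+\lambda f_j\otimes B_{a,i},\qquad
c_j^{\beta,X}=\lambda\sum_{l,a}f_{\beta,l}\otimes A_{a,X(l,j,a)}+f_j\otimes v, \tag{2}$$

where $X(l,j,a)=\{i:(l,j,a,i)\in X\}$. Their squared norms are $\|u\|^2+\lambda^2$ and $1+\|v\|^2$, respectively.

**Proposition 3.** For $\omega=(l,j,a,i)$, the quantity $\max_g\langle x_{\beta',\omega},gc_{j'}^{\beta,X}\rangle$ equals $\lambda(1+\mathbf 1[\omega\in X])$ if $(\beta',j')=(\beta,j)$. Otherwise it is at most $\lambda$.

*Proof.* The inner product divided by $\lambda$ is

$$\mathbf 1[\beta'=\beta]\sum_{a'}\varphi_{a',X(l,j',a')}(g)+\mathbf 1[j'=j]\,\psi_{a,i}(g).$$

By M1, each of the two terms is at most one, which proves the second claim. Suppose both indicators equal one. If $\omega\in X$, M2 gives the value two. If $\omega\notin X$, M1 and M3 bound the expression by one. This bound is attained, since M2 supplies a $g$ with $\psi_{a,i}(g)=1$ and the first term is nonnegative. ∎

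In particular, take $J=1$ and $Q^X=\{c_j^{1,X}:j\in[K]\}$. Then

$$d(x_{1,\omega},Q^X)^2=D_0-2\lambda\,\mathbf 1[\omega\in X], \tag{3}$$

where $D_0=\|u\|^2+\|v\|^2+(1-\lambda)^2$ lies between $2$ and $C$.

## IV. Consequences

### A. Label complexity of invariant prototypes

A *prototype classifier* consists of at most $k$ prototypes $Q$ and a threshold $\vartheta\in[-1,3]$. It assigns the label $\operatorname{sign}(\vartheta-d(x,Q))$. Assume that the pool and the prototypes lie in the unit ball. The classifier has margin $\gamma$ if $|\vartheta-d(x,Q)|\ge\gamma$ throughout the pool.

**Corollary 1.** Let $G$ be finite and $0<\gamma\le c_0$. Suppose the labels come from a prototype classifier with margin $\gamma$. In the worst case over actions and pools, $\widetilde\Theta(kL/\gamma^2)$ labels are necessary and sufficient for expected pool error at most $1/5$. The lower bound allows randomized adaptive queries.

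*Proof.* Use (3) with $K=k$, $m=1$ and $r=\lfloor c_0\gamma^{-2}\rfloor$. After rescaling by an absolute constant, every labeling of the $rkn$ points is realized with margin $\gamma$. For uniformly random labels, a learner querying at most half the points has expected error at least $1/4$.

For the upper bound, query $N$ independent uniform samples and return any classifier that fits them with margin $\gamma$. For a label $y$, consider the loss $1-y(\vartheta-d(x,Q))/\gamma$, clipped to $[0,1]$. It dominates the classification error and vanishes on the sample.

By Lemma 1(a) in Appendix A, with all radii equal to two and a grid for $\vartheta$, these loss vectors have complexity at most $CkL\gamma^{-2}\log N$. Symmetrization and Lemma 2 then give expected error at most $1/5$ for $N=\widetilde O(kL/\gamma^2)$. ∎

### B. Infinite groups

**Corollary 2.** For a compact Hausdorff group $G$ and $\varepsilon\le\varepsilon_0$, the quantity $s_G(k,\varepsilon)$ is finite if and only if $G$ is finite.

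*Proof.* Suppose $G$ is infinite. It suffices to consider $k=1$. By the Peter–Weyl theorem, $G$ has either arbitrarily large finite quotients or a Lie quotient of positive dimension. Theorem 1 handles the first case. In the second, replace $G$ by that quotient, which contains finite cyclic subgroups $H$ of arbitrarily large order.

Take the instance for $H$ and $k=1$ from Appendix B. Its representation embeds in the restriction of a representation of $G$. Moreover, some representation of $G$ contains a vector $v_0$ with stabilizer exactly $H$. Both facts are in [19, Chapter 0].

Append $Rv_0$ to every sample and test center. As $R\to\infty$, optimal alignments accumulate in $H$, so the $G$-distances converge to the $H$-distances.

Suppose coresets of size $s$ exist for every $R$. The test $X=\varnothing$ in (3) bounds their weights. A subsequential limit has support at most $s$ and passes every test $Q^X$. Appendix B then gives $s\ge\widetilde\Omega(\log|H|)$, which is unbounded. ∎

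### C. Weighted graphs

The representations in Proposition 2 can have very large dimension. For graphs, the factor $\log|G|$ already appears in the usual representation.

**Proposition 4.** Let $S_N$ act on real symmetric $N\times N$ matrices by relabeling vertices, with the Frobenius norm. For fixed $k$ and fixed $\varepsilon\le c_0$, the worst-case coreset size is $\widetilde\Theta(N)$.

*Proof.* Theorem 1 gives the upper bound. For the lower bound, take $n=\widetilde\Omega(N)$ in Fact 3 and write all bits as signs.

The gadget of [20] replaces a clause by ten clauses of width at most two, with one new variable. The largest number satisfiable is seven if the original clause is true, and six otherwise. Averaging gives a multilinear quadratic polynomial $F$ whose coefficients have absolute sum $O(1)$. Its maximum over the new variables is minus the fraction of violated clauses of $\Phi$. Put

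$$F_{S,i}=F+\operatorname{avg}_tE(S)_ty_t+\operatorname{avg}_tE(\{i\})_ty'_t.$$

The maximum of $F_{S,i}$ is two if $i\in S$, and at most $2-\kappa$ otherwise.

Give each variable $t$ two vertices $t^\pm$, and let $b_t=(\delta_{t^+}-\delta_{t^-})/\sqrt2$. Add two vertices with basis vectors $b_0,b_{0'}$. Associate the pair $\{s,t\}$ with a quadratic monomial of $F$, the pair $\{0,t\}$ with a linear monomial of $F$, and the pair $\{0',t\}$ with a term in either average. The matrices $(b_sb_t^\top+b_tb_s^\top)/\sqrt2$ are orthonormal and have zero diagonal. Swapping vertices within the pairs $t^\pm$ multiplies each matrix by its monomial.

Split each nonconstant coefficient into two factors of equal absolute value. This defines combinations $U_i,V_S$ of these matrices, with the signs $E(S)_t$ placed in $V_S$ and all other signs in $U_i$. Add a common diagonal matrix whose entries agree on each pair $t^\pm$ and are otherwise sufficiently far apart. Only the swaps can then be optimal alignments. Hence

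$$d(U_i,V_S)^2=D-2\max F_{S,i},$$

where $D=O(1)$ is independent of $i$ and $S$.

Suppose a coreset of $\{U_i:i\in[n]\}$ has support $S$ with $|S|\le n/2$. It assigns the same cost to the single centers $V_S$ and $V_{[n]}$. Their true costs are $O(n)$ and differ by $\Omega(n)$, a contradiction for small $\varepsilon$. ∎

## V. Conclusion

The order of a finite group determines the worst-case size of its $k$-median and $k$-means coresets, up to logarithmic factors. A quotient removes transformed duplicates, but it also lets a fixed number of centers distinguish many more samples. Savings such as those observed in [2] must therefore come from the particular pool or action.

The bounds concern weighted subsets that preserve every candidate solution. They do not address the $k$-center objective or the time needed to compute alignments.

## Appendix A. Proof of the upper bound

We combine repeated halving [21] with the chaining approach of [4]–[6]. The two covering bounds below account for the two ways in which the group enters the theorem.

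Say that a family of vectors has *complexity at most $H$* if, for every $0<\alpha\le1$, it can be partitioned into at most $2^{H/\alpha^2}$ parts of $\ell_\infty$-diameter at most $\alpha$.

**Lemma 1.** Fix at most $n$ points $p_i$, where $n\ge2$, and radii $R_i>0$. Let $Q$ range over sets of at most $k$ centers.

(a) The vectors $(\min\{d(p_i,Q)/R_i,1\})_i$ have complexity at most $CkL\log n$.

(b) If $d(p_i,a)\le R_i$ for a fixed point $a$ and all $i$, the vectors $((d(p_i,Q)-d(a,Q))/R_i)_i$ have complexity at most $Ck|G|\log n$.

*Proof.* It suffices to obtain diameter $O(\alpha)$ when $1/\alpha$ is an even integer. The *position* of a number in a finite list records which entries are at most that number.

(a) For a center $c$, choose a nearest point $q_0$ in $\bigcup_iGp_i$ and write $c=q_0+\delta\theta$, with $\delta\ge0$ and $\|\theta\|=1$. Record:

- the point $q_0$;
- the position of $\delta$ among the numbers $t\alpha R_i$, for integers $1\le t\le1/\alpha$;
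- the cell of $\theta$ in Fact 1, for the directions from $q_0$ to the other orbit points.

There are at most $2^{CL\log n/\alpha^2}$ records.

Let $c'=q_0+\delta'\theta'$ have the same record, and fix $i$. If $\delta\ge R_i$, both truncated distances equal one. Otherwise $|\delta-\delta'|\le\alpha R_i$. Put $c''=q_0+\delta\theta'$. Every orbit point $q$ satisfies $\|q-q_0\|\le2\|q-c\|$, so

$$\big|\|q-c\|^2-\|q-c''\|^2\big|=2\delta|\langle\theta-\theta',q-q_0\rangle|\le4\alpha\delta\|q-c\|.$$

It follows that $|\|q-c\|-\|q-c'\||\le5\alpha R_i$. Minimize over $q\in Gp_i$, and use one record for each of the $k$ centers.

(b) Choose representatives with $\|p_i-a\|\le R_i$. Treat $GQ$ as a list of $k|G|$ Euclidean centers, and translate this Euclidean configuration so that $a=0$. Write

$$D=\min_c\|c\|,\qquad h_i(c)=\frac{\|p_i-c\|-\|c\|}{R_i}\in[-1,1].$$

The coordinate we need is

$$\min_c\left[h_i(c)+\min\{(\|c\|-D)/R_i,\,2\}\right].$$

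The truncation does not change the minimum, which is at most one. Record the position of $\|c\|-D$ among the numbers $t\alpha R_i$, for $t\le2/\alpha$. It remains to approximate $h_i(c)$.

When $\|c\|\le2R_i$, the record from (a) determines $h_i(c)$ up to $O(\alpha)$. Here we use the trivial group and include, for each $i$, both $p_i$ and $0$ with radius $3R_i$.

When $\|c\|>2R_i$, put $s=R_i/\|c\|$, $y=\langle p_i,c/\|c\|\rangle/R_i$ and $b=\|p_i\|^2/R_i^2$. Then

$$h_i(c)=\frac{sb-2y}{1+\sqrt{1-2sy+s^2b}}.$$

On the rectangle $0\le s\le1/2$, $|y|\le\sqrt b\le1$, the square root is at least $1/2$. The expression is therefore $O(1)$-Lipschitz in $(s,y)$.

Record the position of $1/\|c\|$ among the numbers $t\alpha/R_i$, for $t\le1/(2\alpha)$, with $1/0=\infty$. This also identifies which case applies. Finally, for $c\ne0$, record the cell of $c/\|c\|$ for the directions of the $p_i$. There are at most $2^{C\log n/\alpha^2}$ records per Euclidean center, proving (b). ∎

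**Lemma 2.** Let $\mathcal F\subseteq[-1,1]^n$ have complexity at most $H\ge1$, with $n\ge2$. For a fixed $b\in\mathbb R^n$ and independent uniform signs $\xi_i$, with probability at least $1-2^{-H}$,

$$\sup_{f\in\mathcal F}\Big|\sum_i\xi_ib_if_i\Big|\le C\sqrt H\,\|b\|_2\log n.$$

*Proof.* Approximate $f$ at scales $2^{-t}$, for $0\le t\le\lfloor\log n\rfloor$, starting from zero. At level $t$ there are at most $2^{2H4^t}$ increments, each of sup norm at most $3\cdot2^{-t}$. Hoeffding's inequality and a union bound control all their signed sums by $C\sqrt H\|b\|_2$, with the stated probability. The remainder contributes at most $2\|b\|_1/n\le2\|b\|_2$. ∎

**Lemma 3.** Suppose a weighted pool has support size $n\ge2k$, and let $1\le T\le n$. It has an $\eta$-coreset of size at most $3n/4$, where

$$\eta\le C\log^2n\left(\sqrt{\frac{kL\min\{k,T^z\}}n}+\frac1T\min\left\{1,\sqrt{\frac{k^2|G|}n}\right\}\right). \tag{A.1}$$

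*Proof.* Take an optimal solution, with value $\mathrm{OPT}$, centers $a_j$ and nonempty clusters $P_j$ of weights $W_j$. If $\mathrm{OPT}=0$, merging equal orbits gives an exact coreset of size at most $k$. Otherwise define

$$\Delta_j^z=\frac{\sum_{p\in P_j}w_pd(p,a_j)^z+\mathrm{OPT}/k}{W_j},\qquad R_p=\max\{d(p,a_j),\Delta_j\}\quad(p\in P_j).$$

Then

$$\sum_jW_j\Delta_j^z\le2\,\mathrm{OPT},\qquad W_j\Delta_j^z\ge\frac{\mathrm{OPT}}k,\qquad\sum_{p\in P_j}w_pR_p^z\le2W_j\Delta_j^z. \tag{A.2}$$

Call $p$ *light* if $w_pR_p^z\le8\,\mathrm{OPT}/n$. At least half the points are light. Replace each light weight by $(1+\xi_p)w_p$, using independent uniform signs. We must bound $\sum_{p\text{ light}}\xi_pw_pd(p,Q)^z$ uniformly in $Q$.

Put $D_j=d(a_j,Q)$ and $M_j=W_j(D_j+\Delta_j)^z$. The triangle inequality and $\mathrm{OPT}\le\operatorname{cost}_w(Q)$ give

$$\sum_jM_j\le12\operatorname{cost}_w(Q). \tag{A.3}$$

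Call cluster $j$ *near* if $D_j\le T\Delta_j$, and *far* otherwise.

**Near clusters:** Set $t_j=\lceil1+D_j/\Delta_j\rceil\le3T$ for near clusters and $t_j=0$ for far ones. There are at most $(3n+1)^k$ patterns $(t_j)$. In a near cluster, $d(p,Q)\le t_jR_p$.

For a fixed pattern, put $b_p=w_p(t_jR_p)^z$ on the light points. For every $Q$ with that pattern, (A.2) and (A.3) imply

$$\|b\|_1\le C\operatorname{cost}_w(Q),\qquad\|b\|_\infty\le\frac{C\min\{k,T^z\}}n\operatorname{cost}_w(Q).$$

For the second bound, use $b_p\le8t_j^z\mathrm{OPT}/n$ together with either $t_j\le3T$ or $t_j^z\mathrm{OPT}\le4kM_j$.

Apply Lemma 1(a) to the near clusters with radii $t_jR_p$. Taking $z$-th powers changes the complexity by at most a constant factor. Lemma 2 with $H=CkL\log n$ permits a union bound over all patterns. Since $\|b\|_2^2\le\|b\|_1\|b\|_\infty$, the near clusters contribute relative error at most the first term of (A.1), except with probability $1/4$.

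**Far clusters:** Write $f_p=(d(p,Q)-D_j)/R_p\in[-1,1]$ and expand

$$d(p,Q)^z=\sum_{i=0}^z\binom ziD_j^{z-i}R_p^if_p^i.$$

For $0\le i\le z$, let $b_p=w_pR_p^i$ on the light points of $P_j$. Since $R_p\ge\Delta_j$, (A.2) gives

$$\|b\|_1\le2W_j\Delta_j^i,\qquad\|b\|_2\le4W_j\Delta_j^i\sqrt{k/n}.$$

By Hoeffding's inequality, the term $i=0$ contributes at most $CM_j\sqrt{k\log n/n}$.

For $i\ge1$, use Lemmas 1(b) and 2, or the trivial bound $\|b\|_1$. In a far cluster, $D_j^{z-i}W_j\Delta_j^i\le M_j/T$. Each such term therefore contributes at most

$$\frac{CM_j\log^2n}{T}\min\left\{1,\sqrt{k^2|G|/n}\right\}.$$

With sufficiently large constants, all these bounds hold for all $Q$, except with probability $1/4$. Summing them with (A.3) proves (A.1) for some choice of signs.

The error bound is unchanged when all signs are reversed. One of the two choices removes at least half the light points. ∎

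**Concluding:** For $n\ge\Lambda$, choose

$$T=\begin{cases}n,&\tau=k,\\(k|G|)^{1/(z+2)},&\tau=(k|G|)^{z/(z+2)},\\(n/(kL))^{1/(z+2)},&\tau=\varepsilon^{-z}.\end{cases}$$

In each case $1\le T\le n$. The expression in parentheses in (A.1) is at most $2\varepsilon(\Lambda/n)^{1/2}$ in the first two cases, and at most $2\varepsilon(\Lambda/n)^{1/(z+2)}$ in the third. Thus

$$\eta\le C\varepsilon(\Lambda/n)^{1/8}\log^2\Lambda.$$

Apply Lemma 3 repeatedly until the size is at most $\Lambda\log^{C'}\Lambda$. The sizes decrease geometrically, so the errors sum to at most $\varepsilon/2$ for a sufficiently large absolute constant $C'$. Composing the steps gives an $\varepsilon$-coreset. ∎

## Appendix B. Proof of the lower bound

**One center:** For $k=1$, we have $\Lambda=L\varepsilon^{-2}$. Use (3) with $K=m=1$ and $r=\lfloor c_0\varepsilon^{-2}\rfloor$. Let $X$ be the set of points omitted by a coreset.

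The coreset assigns equal costs to $Q^X$ and $Q^\varnothing$. The true costs are $O(|\Omega|)$ and differ by at least a constant times $\lambda|X|$. Hence $|X|\le C\varepsilon|\Omega|/\lambda\le|\Omega|/2$. The coreset retains at least $rn/2$ points, and Proposition 2 gives the claim.

Now assume $k\ge2$. Following [6], we share the testing centers among several clusters and serve all other clusters cheaply. To handle arbitrarily small $\varepsilon$, we replace each point by a cloud, as in the Euclidean constructions [7], [8]. The Fourier estimate is in the spirit of [22].

**The pool:** Take the vectors (2) with $K=\lfloor k/2\rfloor$. We will choose the remaining parameters so that

$$(J-1)r<k/2,\qquad (J-1)\lambda^z\le1. \tag{B.1}$$

By adding an invariant coordinate to $u$, we may assume $\|u\|^2\ge3+\|v\|^2$. This leaves the functions in Definition 2 unchanged. Also, M2 implies $\|v\|\ge1$.

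Put $\nu=2\lceil3\log(1/\varepsilon)\rceil+2$ and $\mu=1/(8\nu^2)$. For an integer $1\le b\le\varepsilon^{-2}$, choose $Y\subseteq\mathbb F_2^\nu$ of size $b$ with no four distinct elements summing to zero. Greedy selection works because $b^3<2^\nu$.

Add invariant orthonormal coordinates $e_{t,0},e_{t,1}$ for $t\in[\nu]$. The pool consists of the points

$$p_{\beta,\omega,y}=x_{\beta,\omega}+\frac{\lambda\mu}{\sqrt\nu}\sum_te_{t,y_t},\qquad \beta\in[J],\ \omega\in\Omega,\ y\in Y.$$

They all have the same norm.

**The tests:** Fix a batch $\beta$, a set $X\subseteq\Omega$ and signs $\theta\in\{\pm1\}^{[\nu]\times\{0,1\}}$. Use the following centers:

1. the $K$ centers $c_j^{\beta,X}+\nu^{-1/2}\sum_{t,s}\theta_{t,s}e_{t,s}$, each of squared norm $3+\|v\|^2$;
2. one center in a new invariant direction, of squared norm $3+\|v\|^2-4\lambda\ge0$;
3. the centers $f_{\beta',l}\otimes u$, for all $\beta'\ne\beta$ and $l\in[r]$.

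By (B.1), there are at most $k$ centers. Every pool point $p$ has the same squared distance to the second kind of center, namely

$$D=\|p\|^2+3+\|v\|^2-4\lambda\in[4,C].$$

Put $\sigma_y(\theta)=\nu^{-1}\sum_t\theta_{t,y_t}\in[-1,1]$, and let $\omega=(l,j,a,i)$. By Proposition 3, the aligned inner product of $p_{\beta',\omega,y}$ with a center of the first kind is at most $\lambda(1+\mu)\le2\lambda$. The only exception is the $j$-th center when $\beta'=\beta$ and $\omega\in X$, where it equals $\lambda(2+\mu\sigma_y(\theta))$.

Centers of the third kind have squared distance $\|p\|^2+\|u\|^2\ge D$ from batch $\beta$. Consequently, a point in that batch costs exactly

$$\Big(D-2\lambda\mu\,\mathbf 1[\omega\in X]\,(\sigma_y(\theta))_+\Big)^{z/2}.$$

Every other point costs $(\lambda^2(1+\mu^2))^{z/2}$, independently of $X$ and $\theta$. By (B.1), the total cost is at most $Cb|\Omega|$.

Let $w$ be an $\varepsilon$-coreset. Define

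$$\Gamma(s)=D^{z/2}-(D-2\lambda\mu s_+)^{z/2},\qquad Z_\omega(\theta)=\sum_{y\in Y}(w_{\beta,\omega,y}-1)\,\Gamma(\sigma_y(\theta)).$$

Comparing the tests for $X$ and $\varnothing$ gives $|\sum_{\omega\in X}Z_\omega(\theta)|\le C\varepsilon b|\Omega|$. Choose $X$ first to contain the positive terms and then the negative terms. For every $\theta$, we obtain

$$\sum_{\omega\in\Omega}|Z_\omega(\theta)|\le C\varepsilon b|\Omega|. \tag{B.2}$$

**Detecting omitted points:** Let $\eta_1,\dots,\eta_\nu$ be independent uniform signs with average $\bar\eta$, and set $\widehat\Gamma=\mathbb E[\Gamma(\bar\eta)\prod_t\eta_t]$.

For even integers $s$, we have $(s+2)_+-2s_++(s-2)_+=2\cdot\mathbf 1[s=0]$. Averaging first over two of the signs therefore gives

$$\Big|\mathbb E\Big[\bar\eta_+\prod_t\eta_t\Big]\Big|=\frac1{2\nu}\binom{\nu-2}{(\nu-2)/2}2^{-(\nu-2)}\ge\frac1{2\nu^2}.$$

For $|s|\le1$, write

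$$\Gamma(s)=\frac z2D^{z/2-1}\big(2\lambda\mu s_++R(s)\big).$$

The remainder vanishes for $z=2$. For $z=1$, rationalizing the square roots gives $0\le R(s)\le4\lambda^2\mu^2\le\lambda\mu/(2\nu^2)$. Hence

$$|\widehat\Gamma|\ge c_0\lambda\nu^{-4}. \tag{B.3}$$

Let $\eta\theta$ be obtained by multiplying both $\theta_{t,0}$ and $\theta_{t,1}$ by $\eta_t$, for each $t$. With $\chi_y(\theta)=\prod_t\theta_{t,y_t}$, we have

$$\mathbb E_\eta\Big[Z_\omega(\eta\theta)\prod_t\eta_t\Big]=\widehat\Gamma\,F_\omega(\theta),\qquad F_\omega=\sum_{y\in Y}(w_{\beta,\omega,y}-1)\chi_y.$$

Now take $\theta$ uniformly at random. The $\chi_y$ are orthonormal. By the choice of $Y$, a product of four of them has nonzero mean only when the indices occur in pairs. Thus $\mathbb EF_\omega^4\le3(\mathbb EF_\omega^2)^2$, and Hölder's inequality gives $\mathbb E|F_\omega|\ge(\mathbb EF_\omega^2/3)^{1/2}$.

Let $o_\omega\le b$ be the number of points in this cloud that have weight zero. Then $\mathbb EF_\omega^2\ge o_\omega$. Since $\eta\theta$ is also uniform,

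$$\mathbb E|Z_\omega|\ge|\widehat\Gamma|\sqrt{o_\omega/3}\ge\frac{|\widehat\Gamma|\,o_\omega}{\sqrt{3b}}.$$

Together with (B.2) and (B.3), this bounds the omitted fraction of batch $\beta$ by $C\varepsilon\nu^4\sqrt{rmb}$. The batch was arbitrary. The coreset therefore retains at least half the pool whenever

$$rmb\le H:=\lfloor c_0\varepsilon^{-2}\nu^{-8}\rfloor. \tag{B.4}$$

**Concluding:** For sufficiently small $\varepsilon_0$, we have $H\ge1$. Choose

$$h_0=\min\{H,\tau^{2/z}\},\qquad m=\min\{|G|,\lfloor h_0\rfloor\},\qquad r=\lfloor h_0/m\rfloor,$$

$$h=rm,\qquad J=\lceil h^{z/2}/2\rceil,\qquad b=\lfloor H/h\rfloor.$$

Then $h_0/2\le h\le h_0$, condition (B.4) holds, and $(J-1)\lambda^z<1/2$.

For the remaining part of (B.1), it suffices to check that $rh^{z/2}\le k$. If $r=1$, this follows from $h^{z/2}\le\tau\le k$. If $r\ge2$, then $m=|G|$, and

$$rh^{z/2}=\frac{h^{(z+2)/2}}{|G|}\le\frac{\tau^{(z+2)/z}}{|G|}\le k.$$

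Finally, $\tau\le\varepsilon^{-z}$ gives $J\ge c_0\tau\nu^{-8}$, and $hb\ge H/2$. By Proposition 2, every coreset has size at least

$$\frac12JKnhb\ \ge\ c_0\frac{k\tau n}{\varepsilon^2\nu^{16}}\ \ge\ \frac{\Lambda}{\log^C\Lambda}.$$

This completes the proof of Theorem 1. ∎
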